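\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bnab}{\boldsymbol\nabla}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{A short proof of asymptotic normality in kernel density estimation for directional-linear data}
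\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the pointwise asymptotic normality of the directional-linear kernel density estimator of Garc\'ia-Portugu\'es, Crujeiras and Gonz\'alez-Manteiga. The density is first averaged over the symmetries of the kernel. The normalizing constant, the bias and the variance are then expressed through one fixed pair of scalar random variables, and a single convergence lemma evaluates all three. The original statement needs a correction: a constant is missing from its variance, and the error in its centring is not always negligible. Under the original hypotheses, the normal limit is proved in every case in which it holds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The asymptotic normality of kernel density estimators on the real line goes back to \citet{Parzen1962}. The usual proof expands the expectation, approximates the variance and bounds a moment of order $2+\delta$ in order to verify Lyapunov's condition.

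For data on the sphere, kernel estimators were studied by \citet{Hall1987} and \citet{Bai1988}, and the form of the bias used below is due to \citet{Zhao2001}. \citet{GCG2013} considered observations made of a direction and a real number. Their main result (Theorem~1 there) is the asymptotic normality of a product kernel estimator, and their proof follows the usual scheme. Normal limits are also known on Riemannian manifolds \citep{Henry2009}, on products of spheres \citep{GM2025} and, for the Gaussian kernel, on compact submanifolds \citep{Bae2026}. A particularly concise computation of the kernel moments appears in \citet[Lemma~A.1]{Lee2027}. It concerns a compact manifold, one bandwidth and a compactly supported geodesic kernel, divided by the volume density so that the Jacobian cancels in the expectation. It does not cover the directional-linear estimator, for which the sample space is unbounded, the two bandwidths are unrelated and both kernels may have unbounded support.

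This note gives a short proof for the directional-linear estimator. The kernel sees an observation only through its distances to the evaluation point in the two components. Hence the density can be replaced at the outset by an average $F(t,s)$, a function of two scalar variables. The first two moments of the estimator are then written in terms of $F(h^2U,gV)$, where $h,g$ are the bandwidths and the law of $(U,V)$ is fixed. The three kernel constants in the bias and the variance are simply the means of $U$, $V^2$ and $L(U)K(V)$, where $L,K$ are the kernels.

The original argument uses hyperspherical coordinates, integrals of monomials on the sphere, two term-by-term integrations of a multivariate Taylor polynomial, each with its own family of limiting integrals, and a third computation for Lyapunov's condition. Here these are replaced by one expansion of $F$ (Lemma~\ref{lem:mean}), one identity (equation~\eqref{eq:master}) and one passage to the limit (Lemma~\ref{lem:limit}), the same in all dimensions. No result of the original paper is used.

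The ingredients are classical. The decomposition of the sphere into parallels can be found in \citet{Watson1983}, and the rescaling of the radial variable is the one used by \citet{Zhao2001} and \citet{GCG2013}. Lemma~\ref{lem:mean} is a version of Pizzetti's formula for spherical means, truncated at second order. Lemma~\ref{lem:limit} plays the role of Bochner's lemma in \citet{Parzen1962}; its split into hemispheres was used, for the circle, in Lemma~1 of \citet{GCG2013}. The normality of sums of uniformly small terms is the easiest case of the theorem of \citet{Lindeberg1922}. What is contributed here is the reduction of the whole computation to one identity, together with the exact range of validity of the theorem.

Section~\ref{sec:background} recalls the estimator and the original statement. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:error} shows that the original statement is false as printed, so that the corrections cannot be avoided, and Section~\ref{sec:conclusions} contains some closing remarks. The two lemmas and all the proofs are collected in the appendices.

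\section{Background on directional-linear kernel density estimation}
\label{sec:background}

Let $\Omega_q$, $q\geq1$, be the unit sphere of $\R^{q+1}$. The symbol $\omega_q$ stands for its surface measure and for its total area, with $\omega_0=2$. Let $(\bX,Z),(\bX_1,Z_1),\ldots,(\bX_n,Z_n)$ be independent, with density $f$ on $\Omega_q\times\R$. A point $(\bx,z)\in\Omega_q\times\R$ is fixed throughout. For kernels $L,K$ and bandwidths $h,g>0$, the estimator at this point is
\begin{align*}
\hat f=\hat f_{h,g}(\bx,z)=\frac1n\sum_{i=1}^nW_i,\qquad
W_i=\frac{c_{h,q}(L)}{g}\,L\!\left(\frac{1-\bx^T\bX_i}{h^2}\right)K\!\left(\frac{z-Z_i}{g}\right),
\end{align*}
where $c_{h,q}(L)^{-1}=\int_{\Omega_q}L\big((1-\bx^T\by)/h^2\big)\,\omega_q(d\by)$. The summand built from $(\bX,Z)$ is written $W$.

The kernels enter the asymptotics through $\mu_2(K)=\int_\R v^2K(v)\,dv$, $R(K)=\int_\R K^2(v)\,dv$ and
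\begin{gather*}
\lambda_q(L)=\omega_{q-1}\int_0^\infty L(r)(2r)^{\frac q2-1}\,dr,\\
b_q(L)=\frac{\int_0^\infty L(r)r^{\frac q2}\,dr}{\int_0^\infty L(r)r^{\frac q2-1}\,dr},\qquad
d_q(L)=\frac{\int_0^\infty L^2(r)r^{\frac q2-1}\,dr}{\int_0^\infty L(r)r^{\frac q2-1}\,dr}.
\end{gather*}
Derivatives of $f$ refer to its extension $f(\by,u)=f(\by/\|\by\|,u)$, $\by\neq\mathbf 0$. At the point $(\bx,z)$, let $f_0$ be the value of $f$, let $\bnab_\bx f$ and $\bH_\bx f$ be its gradient and Hessian in the first argument, and let $f_{zz}$ be its second derivative in the second argument. The asymptotic bias is
\begin{align*}
B_n=b_q(L)\Psi h^2+\tfrac12\mu_2(K)f_{zz}g^2,\qquad
\Psi=-\bx^T\bnab_\bx f+q^{-1}\big(\operatorname{tr}\bH_\bx f-\bx^T(\bH_\bx f)\bx\big).
\end{align*}
Theorem~1 of \citet{GCG2013} concerns the statistic
\begin{align*}
T_n=\sqrt N\,\big(\hat f-f_0-B_n\big),\qquad N=nh^qg.
\end{align*}
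It asserts that $T_n\tod\mathcal N\big(0,R(K)d_q(L)f_0\big)$ under the conditions of the next section and an integrability condition on $(LK)^{2+\delta}$.

\section{Main results}
\label{sec:main}

The hypotheses are those of the original theorem, and their labels are kept.

\begin{enumerate}[label=\textbf{DL\arabic*}.,ref=\textbf{DL\arabic*},leftmargin=*]
\item\label{dl1} The extension of $f$ is twice continuously differentiable, and its gradient and Hessian are square integrable over $\Omega_q\times\R$.
\item\label{dl2} The kernel $L:[0,\infty)\to[0,\infty)$ is bounded and measurable, with $0<\int_0^\infty L(r)r^{\frac m2-1}\,dr<\infty$ for every integer $m\geq1$. The kernel $K$ is a bounded, even probability density with $\mu_2(K)<\infty$.
\item\label{dl3} The bandwidths satisfy $h=h_n\to0$, $g=g_n\to0$ and $N\to\infty$.
\end{enumerate}

\begin{rem}
\label{rem:conditions}
The original conditions also require the integrals of $L^2(r)r^{\frac m2-1}$ and of $\{L(r)K(v)\}^{2+\delta}r^{\frac q2-1}$ to be finite. This is automatic for bounded kernels. Their requirement that $L$ be Riemann integrable is not needed.
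\end{rem}

In what follows $n$ is large and $C$ is a constant, not depending on $n$, whose value may change. Define
\begin{align*}
\sigma^2=\frac{R(K)d_q(L)f_0}{\lambda_q(L)},\qquad
\rho_n=\E\hat f-f_0-B_n,\qquad
\tau_n=\E\big[W\one_{\{|Z-z|>1\}}\big].
\end{align*}
Thus $\rho_n$ is the error in the centring of $T_n$, and $\tau_n$ is the part of $\E\hat f$ that comes from distant observations. The first result gives both moments of the estimator, and the second one disposes of $\tau_n$ in the usual situations.

\begin{prop}
\label{prop:moments}
If \ref{dl1}--\ref{dl3} hold, then $0\leq h^qg\,W\leq C$,
\begin{align*}
\rho_n=\tau_n+o(h^2+g^2)\qquad\text{and}\qquad h^qg\,\E W^2=\sigma^2+O(\tau_n)+o(1).
\end{align*}
\end{prop}

\begin{prop}
\label{prop:tail}
If \ref{dl1}--\ref{dl3} hold, then $\tau_n=o(g^2)$ in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $f$ is bounded or, more generally, $f(\by,u)\leq C(1+u^2)$;
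\item $K$ has compact support;
\item $q\leq2$.
\end{enumerate}
\end{prop}

The normal limit can now be stated. The law $\mathcal N(0,0)$ is understood as the point mass at zero.

\begin{theo}
\label{th:main}
Let \ref{dl1}--\ref{dl3} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\tau_n\to0$, then $\sqrt N\,(\hat f-\E\hat f)\tod\mathcal N(0,\sigma^2)$.
\item If $\sqrt N\rho_n\to0$, then
\begin{align}
\label{eq:clt}
\sqrt{nh^qg}\,\Big(\hat f_{h,g}(\bx,z)-f(\bx,z)-B_n\Big)\tod
\mathcal N\!\left(0,\frac{R(K)d_q(L)f(\bx,z)}{\lambda_q(L)}\right).
\end{align}
In particular, \eqref{eq:clt} holds in each case of Proposition~\ref{prop:tail} whenever
\begin{align}
\label{eq:band}
nh^qg\,(h^2+g^2)^2=O(1).
\end{align}
\item Conversely, if $T_n$ has a centred normal limit, of any variance, then $\sqrt N\rho_n\to0$.
\end{enumerate}
\end{theo}

Part (iii) is not needed for the normal limit. It shows that nothing has been lost: part (ii) covers every density, pair of kernels and sequence of bandwidths for which the original assertion is true. Condition~\eqref{eq:band} admits bandwidths of order $n^{-1/(q+5)}$, which balance the squared bias and the variance, as well as all smaller ones allowed by \ref{dl3}.

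\section{Limiting variance and centring error}
\label{sec:error}

Theorem~\ref{th:main} differs from the original statement in two respects. The first is the factor $\lambda_q(L)^{-1}$, which is present in the original proof but is dropped in its last step. Replacing $L$ by $2L$ leaves $T_n$ unchanged and doubles $d_q(L)$, so the printed variance cannot be right for both kernels. It agrees with \eqref{eq:clt} when $L$ is scaled so that $\lambda_q(L)=1$.

The second is the condition on $\rho_n$, which does not follow from \ref{dl1}--\ref{dl3}. It can fail because the bandwidths decrease too slowly, or because a heavy-tailed $K$ picks up high and distant peaks of $f$.

\begin{prop}
\label{prop:examples}
There are examples that satisfy all the original hypotheses and in which $T_n$ has no centred normal limit:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item for every $q\geq1$, with $f$ bounded;
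\item for every $q\geq3$, with $h=g=n^{-1/(q+5)}$, so that \eqref{eq:band} holds.
\end{enumerate}
\end{prop}

Hence neither the bandwidth condition nor the tail condition can be omitted from the last assertion of Theorem~\ref{th:main}(ii), and the range $q\leq2$ in Proposition~\ref{prop:tail} is the largest possible. For Euclidean data, the role of kernel decay in bias expansions was stressed by \citet{Skorski2019}.

\section{Conclusions}
\label{sec:conclusions}

Once the density is averaged over the symmetries of the kernel, the asymptotic normality of the directional-linear estimator rests on one Taylor expansion and one convergence lemma. Since the summands are bounded, no moment beyond the second has to be computed.

The proof also shows which hypotheses matter. Proposition~\ref{prop:moments} uses only that $f$ has a second order Taylor expansion at $(\bx,z)$ and is bounded on $\Omega_q\times[z-1,z+1]$. The square integrability in \ref{dl1} serves only to make $f$ bounded when $q\leq2$.

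\appendix

\section{Two technical lemmas}
\label{app:lemmas}

Conditions \ref{dl1}--\ref{dl3} are assumed in both lemmas. Let $\bxi$ be uniform on the unit sphere of the hyperplane $\bx^\perp$, and let $\eta$ be an independent sign, equal to $\pm1$ with probability $1/2$. For $0\leq t\leq2$ and $|s|\leq1$, set
\begin{align*}
F(t,s)=\E f\Big((1-t)\bx+\sqrt{t(2-t)}\,\bxi,\;z+\eta s\Big).
\end{align*}
This is the mean of $f$ over the parallel $\{\by\in\Omega_q:1-\bx^T\by=t\}$ at the two heights $z\pm s$. Set $F=0$ on the rest of $[0,\infty)\times\R$.

\begin{lem}
\label{lem:mean}
The function $F$ is bounded, and
\begin{align*}
F(t,s)=f_0+\Psi t+\tfrac12f_{zz}s^2+(t+s^2)\,\varepsilon(t,s),
\end{align*}
where $\varepsilon$ is bounded on $[0,\infty)\times\R$ and tends to zero at the origin.
\end{lem}

Let $U$ and $V$ be independent, $V$ with density $K$ and $U$ with density
\begin{align*}
p(r)=\lambda_q(L)^{-1}\omega_{q-1}L(r)(2r)^{\frac q2-1},\qquad r>0.
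\end{align*}
By the definitions of the constants,
\begin{align}
\label{eq:constants}
\E U=b_q(L),\qquad \E V^2=\mu_2(K),\qquad \E[L(U)K(V)]=d_q(L)R(K).
\end{align}
The curvature of the sphere enters through the weight $J_h$, equal to $(1-h^2U/2)^{\frac q2-1}$ if $h^2U<2$ and to zero otherwise. The second lemma says that it can be ignored in the limit.

\begin{lem}
\label{lem:limit}
If $Y_n\to Y$ almost surely and $|Y_n|\leq C(1+U+V^2)$, then $\E[J_hY_n]\to\E Y$.
\end{lem}

\section{Proofs of the main results}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The parallel at angle $\theta$ from $\bx$ is a $(q-1)$-sphere of radius $\sin\theta$. So $\omega_q$ is the mixture of the uniform laws on the parallels, with weight
\begin{align*}
\omega_{q-1}\sin^{q-1}\theta\,d\theta=\omega_{q-1}h^q(2r)^{\frac q2-1}(1-h^2r/2)^{\frac q2-1}\,dr,\qquad 1-\cos\theta=h^2r.
\end{align*}
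Integrating $L(r)$ against this weight gives $c_{h,q}(L)^{-1}=\lambda_q(L)h^q\,\E J_h$. Let $A=\{|Z-z|\leq1\}$. The same weight, the substitution $z+gv$ for the linear variable and the evenness of $K$ give, for $k=1,2$,
\begin{align}
\label{eq:master}
\big(\lambda_q(L)h^qg\big)^{k-1}\,\E\big[W^k\one_A\big]
=\frac{\E\big[J_h\{L(U)K(V)\}^{k-1}F(h^2U,gV)\big]}{(\E J_h)^k}.
\end{align}
By Lemma~\ref{lem:limit}, $\E J_h\to1$. As the kernels are bounded, it follows that $0\leq h^qg\,W\leq C$.

Take $k=1$ and write $\varepsilon_n=\varepsilon(h^2U,gV)$, which is bounded and tends to zero. By Lemma~\ref{lem:mean}, and then by Lemma~\ref{lem:limit} and \eqref{eq:constants},
\begin{align*}
\E[W\one_A]-f_0
=h^2\,\frac{\E[J_hU(\Psi+\varepsilon_n)]}{\E J_h}+g^2\,\frac{\E[J_hV^2(\frac12f_{zz}+\varepsilon_n)]}{\E J_h}
=B_n+o(h^2+g^2).
\end{align*}
Since $\E\hat f=\E[W\one_A]+\tau_n$, this is the expression for $\rho_n$.

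Take $k=2$. The variable $F(h^2U,gV)$ is bounded and tends to $f_0$, so Lemma~\ref{lem:limit} and \eqref{eq:constants} yield $h^qg\,\E[W^2\one_A]\to\sigma^2$. Finally, $h^qg\,\E[W^2\one_{A^c}]\leq C\tau_n$ by the bound on $W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
In case (a), $f(\by,z+s)\leq Cs^2$ for $|s|>1$. The normalized directional kernel has integral one, so
\begin{align*}
\tau_n\leq Cg^2\int_{|v|>1/g}v^2K(v)\,dv=o(g^2).
\end{align*}
In case (b), $\tau_n=0$ for large $n$.

Case (c) is contained in (a). On a ball of $\R^d$ with $d\leq3$, the Sobolev embedding $W^{2,2}\subset L^\infty$ \citep[Theorem~4.12]{Adams2003} and Poincar\'e's inequality give $\|\psi\|_\infty\leq C(\|\psi\|_1+\|\bnab\psi\|_2+\|\bH\psi\|_2)$. Apply this, with $d=q+1$, to $f$ read in a fixed small chart of $\Omega_q\times\R$, moved to an arbitrary point by a rotation and a translation. By $\int f=1$ and \ref{dl1}, the right-hand side is bounded independently of the point.
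\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) The variable $S_n=\sqrt N(\hat f-\E\hat f)$ is a sum of $n$ independent copies of the centred variable $\zeta=(h^qg/n)^{1/2}(W-\E W)$. Since $\tau_n\to0$, Proposition~\ref{prop:moments} gives $\E W\to f_0$, $n\E\zeta^2\to\sigma^2$ and $|\zeta|\leq C/\sqrt N\to0$. The inequality $|e^{\mathrm ia}-1-\mathrm ia+a^2/2|\leq|a|^3/6$ then yields, for each $u\in\R$,
\begin{align*}
\E e^{\mathrm iuS_n}=\big(\E e^{\mathrm iu\zeta}\big)^n=\left(1-\frac{u^2\sigma^2+o(1)}{2n}\right)^n\longrightarrow e^{-u^2\sigma^2/2}.
\end{align*}

(ii) If $\sqrt N\rho_n\to0$, then $\rho_n\to0$, and so $\tau_n\to0$ by Proposition~\ref{prop:moments}. Since $T_n=S_n+\sqrt N\rho_n$, part (i) gives \eqref{eq:clt}. In the cases of Proposition~\ref{prop:tail}, $\rho_n=o(h^2+g^2)$, so \eqref{eq:band} implies $\sqrt N\rho_n\to0$.

(iii) If $T_n$ converges in law, then $\hat f\to f_0$ in probability. The bound on $W$ gives $\Var[\hat f]\leq C\,\E\hat f/N$, so $(1+\hat f)/(1+\E\hat f)\to1$ in mean square. Therefore $\E\hat f\to f_0$, whence $\tau_n\to0$ and (i) applies. The numbers $\sqrt N\rho_n=T_n-S_n$ are bounded, because both sequences are tight. If $a$ is one of their limit points, then $T_n\tod\mathcal N(a,\sigma^2)$ along a subsequence, and so $a=0$.
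\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Take $z=0$ and $L=\one_{[0,1]}$, and let $\phi$ be the standard normal density. By Remark~\ref{rem:conditions} and Theorem~\ref{th:main}(iii), it suffices to satisfy \ref{dl1}--\ref{dl3} with $\sqrt N\rho_n$ unbounded.

(a) Let $f(\by,u)=\phi(u)/\omega_q$, $K=\phi$ and $h=g=n^{-1/(q+10)}$, so that $N=g^{-9}$. Then $\E\hat f=f_0(1+g^2)^{-1/2}$ and $B_n=-f_0g^2/2$. Hence $\sqrt N\rho_n\sim\frac38f_0g^{-1/2}\to\infty$.

(b) Let $\chi\geq0$ be a smooth function on $\R^{q+1}$, equal to one near the origin and supported in $\|\bw\|<1/4$. The nonnegative function $\chi(\bw)\log\log(1/\|\bw\|)$ has second derivatives of order $\|\bw\|^{-2}/\log(1/\|\bw\|)$ at the origin, so it belongs to $W^{2,2}$ when $q+1\geq4$. Its mollifications are bounded in $W^{2,2}$ and in $L^1$, while their values at the origin tend to infinity. Small multiples of them, carried to $\Omega_q\times\R$ by a chart, provide smooth functions $\psi_j\geq0$, $j\geq1$, supported in $\Omega_q\times(3j-1,3j+1)$ and such that
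\begin{align*}
\psi_j(\bx,3j)>8^j,\qquad \|\psi_j\|_1+\|\bnab\psi_j\|_2+\|\bH\psi_j\|_2\leq2^{-j-1}.
\end{align*}
Adding a positive multiple of $\phi(u)$ to $\sum_j\psi_j(\by,u)$ produces a density $f$ that satisfies \ref{dl1}.

By continuity, there are $n_1<n_2<\cdots$ such that, with $\gamma_j=n_j^{-1/(q+5)}$, one has $f(\by,u)\geq8^j$ whenever $1-\bx^T\by\leq\gamma_j^2$ and $0\leq u-3j\leq\gamma_j$. Define
\begin{align*}
K(v)=a\sum_{j\geq1}4^{-j}\gamma_j^2\,\one_{[0,1]}\big(|v|-3j/\gamma_j\big),
\end{align*}
where $a>0$ makes the integral equal to one. This kernel is bounded and even, and $\mu_2(K)\leq2a\sum_j4^{-j}(3j+1)^2<\infty$. For $n=n_j$ one has $h=g=\gamma_j$ and $\sqrt N=\gamma_j^{-2}$, and the $j$-th term of $K$ alone gives $\tau_n\geq a\,4^{-j}\gamma_j^2\,8^j$. By Proposition~\ref{prop:moments}, $\sqrt N\rho_n\geq a2^j+o(1)$ along this subsequence.
\end{proof}

\section{Proofs of the technical lemmas}
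\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
The function $F$ is bounded because $f$ is continuous on the compact set $\Omega_q\times[z-1,z+1]$. The law of $\bxi$ is invariant under the orthogonal maps of $\bx^\perp$, and $\|\bxi\|=1$. Hence $\E\bxi=\mathbf 0$ and $\E[\bxi\bxi^T]=q^{-1}(\bI-\bx\bx^T)$. The increment $\bD=\big(-t\bx+\sqrt{t(2-t)}\,\bxi,\;\eta s\big)$ therefore satisfies
\begin{align*}
\|\bD\|^2=2t+s^2,\qquad \E\bD=(-t\bx,0),\qquad
\E[\bD\bD^T]=\begin{pmatrix}\frac{2t}{q}(\bI-\bx\bx^T)&\mathbf 0\\ \mathbf 0^T&s^2\end{pmatrix}+O(t^2).
\end{align*}
Taking expectations in Taylor's formula
\begin{align*}
f\big((\bx,z)+\bD\big)=f_0+\bD^T\bnab f(\bx,z)+\tfrac12\operatorname{tr}\big[\bH f(\bx,z)\bD\bD^T\big]+o(\|\bD\|^2)
\end{align*}
gives the expansion, with $\varepsilon\to0$ at the origin (where $\varepsilon$ is set to zero). In particular, $\varepsilon$ is bounded on $\{t+s^2<\delta\}$ for some $\delta>0$. Elsewhere, $|\varepsilon|\leq(\sup F+f_0)/\delta+|\Psi|+|f_{zz}|$.
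\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
One has $J_h\to1$ and, for every $q\geq1$, $J_h\leq(1-h^2U/2)^{-1/2}$ on $\{h^2U<2\}$. On $\{h^2U\leq1\}$ this bound is at most $\sqrt2$, so $\E[J_hY_n\one_{\{h^2U\leq1\}}]\to\E Y$ by dominated convergence.

On $\{h^2U>1\}$, and for $h\leq1$, one has $|Y_n|\leq CU(2+V^2)$. By independence and H\"older's inequality, the contribution of this event is at most a constant times
\begin{align*}
\int_{h^{-2}}^{2h^{-2}}\frac{r\,p(r)\,dr}{(1-h^2r/2)^{1/2}}
\leq\left(\int_{h^{-2}}^\infty r^5p(r)^3\,dr\right)^{\frac13}\left(\int_1^2\frac{dt}{t\,(1-t/2)^{3/4}}\right)^{\frac23}.
\end{align*}
The second factor is finite. The first tends to zero, because $r^5p(r)^3\leq CL(r)r^{\frac{3q}2+2}$ is integrable by \ref{dl2}.
\end{proof}

\end{document}
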